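# Semi-Adversarial Online Learning with Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case regret in online learning is governed by the complexity of the whole hypothesis class, even when the data leave few hypotheses in contention. The semi-adversarial model describes such data by confining the adversary to an unknown convex set of distributions. Optimal adaptation in this model has been established for finitely many experts, up to constant factors. We give an algorithm for general classes whose leading regret term depends only on the hypotheses that can be nearly optimal at the same time. For a class of Littlestone dimension $d$ whose $\gamma$-optimal subclasses have dimension at most $d_\gamma$, the regret is $O(\sqrt{d_\gamma T}+d/\gamma)$, and this rate is optimal. For every online-learnable class of binary predictors, a known horizon makes the leading term equal to the minimax regret of the hardest of these subclasses, with constant one. This constant cannot be improved. The proofs rest on the fact that a hypothesis can be discarded at negligible cost once it trails the leader by slightly more than the worst-case regret.

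## 1 Introduction

An online learner chooses actions $a_1,a_2,\dots$ against outcomes $z_1,z_2,\dots$ and is compared with a hypothesis class $\mathcal H$ through the regret

$$R_T:=\sum_{t=1}^T\ell(a_t,z_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h,z_t).$$

The two classical models take the outcomes to be i.i.d. or arbitrary. Bilodeau, Negrea and Roy [4] interpolate between them. In their *semi-adversarial* model, each outcome is drawn from a distribution that the adversary selects from a convex set $\mathcal D$, which the learner does not know.

Suppose that $\mathcal H$ consists of $N$ experts, that $N_0$ of them can be optimal under $\mathcal D$, and that the others are always suboptimal by at least $\Delta_0$. Improving on [4], Negrea et al. [14] obtained

$$\mathbb E R_T=O\left(\sqrt{T\ln N_0}+\frac{\ln N}{\Delta_0}\right).$$

The size of the full class therefore enters only through a term that does not grow with $T$.

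This guarantee says nothing about infinite classes, and its proof depends on regularizers designed for the finite simplex. The usual conversion of a Littlestone class into finitely many experts [3] does not supply an extension: it loses a logarithmic factor, and its experts need not inherit the gap. To our knowledge, two questions have remained open. Is such adaptation possible for general classes? Must it cost a constant factor in the leading term?

**Our contribution.** We answer the first question positively and the second negatively. For binary classification, one horizon-free algorithm satisfies

$$\mathbb E R_T=O\left(\sqrt{d_\gamma T}+\frac d\gamma\right)$$

for all $\mathcal D$ and all $\gamma\in(0,1]$. Here $d$ is the Littlestone dimension of $\mathcal H$, and $d_\gamma$ is the largest Littlestone dimension of the set $\mathcal H_\mu(\gamma)$ of $\gamma$-optimal hypotheses for a single $\mu\in\mathcal D$. Both terms are necessary. When the horizon is known, we obtain

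$$\mathbb E R_T\le(1+o(1))\sup_{\mu\in\mathcal D}\mathrm{Rad}_T(\mathcal H_\mu(\gamma))+O(1),$$

where $\mathrm{Rad}_T(\mathcal G)$ is the exact minimax regret for the class $\mathcal G$. This holds for every online-learnable class of $[0,1]$-valued predictors, including nonparametric classes. We also prove a bound that requires no gap.

The results are new for finitely many experts as well. They replace $N_0$ by the number $M$ of experts that can be nearly optimal *simultaneously*, and give the leading term $\sqrt{(T/2)\ln M}$ for a known horizon. It is possible that $M=2$ while $N_0=N$.

**Related studies.** Rakhlin, Sridharan and Tewari [17] analyze constrained adversaries when the constraint is known. The closest general method is that of Rakhlin, Shamir and Sridharan [15], who divide time into blocks and retain the hypotheses that could become the leader within a block. For a block of length $n$, these may trail by as much as $n$. Our margin is of the order of the worst-case regret for $n$ rounds, which is typically $\sqrt n$.

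We use several known tools. Sequential complexities are developed in [18], and versions with offsets in [9]. The passage from regret inequalities to martingale tail bounds is due to [16]. The unbalanced combination of two strategies comes from [8, 19], and minimax strategies with a provisional horizon are studied in [12]. Containing empirical near-minimizers in a set of population near-minimizers is standard for i.i.d. data [2, 11]. We use this step as Yabe and Maehara [20] do, so that a coarse global bound selects the subclass without entering the leading term.

## 2 Preliminary

### 2.1 Semi-adversarial online learning

Let $\mathcal A$ be a convex set of actions, $\mathcal H\subseteq\mathcal A$ a nonempty class, and $\mathcal Z$ a set of outcomes. The loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$ is convex in its first argument. A *strategy* chooses $a_t\in\mathcal A$ as a function of $z_1,\dots,z_{t-1}$. We write $L_t(h):=\sum_{j\le t}\ell(h,z_j)$ and $L_t^*:=\inf_hL_t(h)$. Two instances are of particular interest.

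- *Expert advice.* $\mathcal A$ is the simplex in $\mathbb R^N$ with $N\ge2$, $\mathcal H$ is its vertex set, $\mathcal Z=[0,1]^N$, and $\ell(a,z)=\langle a,z\rangle$. Aggregating $N$ experts under any convex loss with values in $[0,1]$ reduces to this case.
- *Binary prediction.* $\mathcal A=[0,1]^{\mathcal X}$, $\mathcal Z=\mathcal X\times\{0,1\}$, and $\ell(a,(x,y))=|a(x)-y|$. This is the error probability of a randomized prediction.

A *constraint* is a nonempty convex set $\mathcal D$ of distributions on $\mathcal Z$. A *$\mathcal D$-process* is a random sequence $Z_1,Z_2,\dots$ for which the conditional law $\mu_t$ of $Z_t$ given its predecessors always lies in $\mathcal D$. Since strategies are deterministic, this includes adversaries that react to the learner.

For a distribution $\mu$, write $\mu\ell(a):=\mathbb E_{Z\sim\mu}\ell(a,Z)$, and define

$$\Delta_\mu(h):=\mu\ell(h)-\inf_{g\in\mathcal H}\mu\ell(g),\qquad \mathcal H_\mu(\gamma):=\{h:\Delta_\mu(h)<\gamma\},\qquad \Delta_{\mathcal D}(h):=\inf_{\mu\in\mathcal D}\Delta_\mu(h).$$

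The *effective set* is $\mathcal H_0:=\{h:\Delta_{\mathcal D}(h)=0\}$. The *gap* $\Delta_0$ is the infimum of $\Delta_{\mathcal D}$ outside $\mathcal H_0$, or $1$ if $\mathcal H_0=\mathcal H$. If $\Delta_0>0$, then

$$\mathcal H_\mu(\Delta_0)\subseteq\mathcal H_0\quad\text{for all }\mu\in\mathcal D.\tag{1}$$

Throughout, $C$ is a universal constant whose value may change. We assume that the suprema and strategies below are measurable, which is automatic for countable $\mathcal Z$.

### 2.2 Existing study: finitely many experts

The best previous rate is the following. Our proofs do not use it.

**Theorem 1** ([14])**.** *For expert advice, there is a strategy such that, for every constraint $\mathcal D$, every $\mathcal D$-process and every $T$,*

$$\mathbb ER_T\le C\left(\sqrt{T\ln|\mathcal H_0|}+\frac{\ln N}{\Delta_0}\right).$$

Each term is necessary in the worst case over constraints with the given parameters [4, 13].

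## 3 Main Results

### 3.1 Terminology

A hypothesis that trails the leader gives the learner a head start against it. Our first definition measures what such head starts are worth.

**Definition 2.** For a bounded function $b:\mathcal H\to\mathbb R$, the *regret with head starts $b$* after $m$ rounds is

$$R_m(b):=\sum_{j=1}^m\ell(a_j,z_j)-\inf_{h\in\mathcal H}\{L_m(h)+b(h)\}.$$

The *value* $W_n(b)$ is the infimum over strategies of the supremum of $R_m(b)$ over all outcome sequences of length $0\le m\le n$.

A *tree* $u$ on a set $\mathcal U$ is a sequence of maps $u_j:\{\pm1\}^{j-1}\to\mathcal U$. For a sign sequence $\sigma$, we abbreviate $u_j(\sigma_1,\dots,\sigma_{j-1})$ to $u_j(\sigma)$.

**Definition 3.** Let $\mathcal F=(f_h)_h$ be a family of functions $\mathcal U\to[0,1]$, and let $b$ be a bounded function of the index $h$. The *sequential Rademacher complexity with offset $b$* is

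$$\mathrm{Rad}_n(\mathcal F,b):=\sup_u\ \mathbb E\sup_h\Big\{\sum_{j=1}^n\sigma_jf_h(u_j(\sigma))-b(h)\Big\},$$

where the signs are independent and uniform. We omit $b$ when it is zero.

We write $\ell\circ\mathcal H$ for the family $(\ell(h,\cdot))_{h\in\mathcal H}$. The next definition collects what we require of a worst-case learner.

**Definition 4.** Numbers $\rho_n(\mathcal G)\ge0$, given for $n\ge1$ and nonempty $\mathcal G\subseteq\mathcal H$, form a *regret bound* if the following hold.

(i) For each $\mathcal G$ and $n$, some strategy has regret at most $\rho_n(\mathcal G)$ relative to $\mathcal G$ on every sequence of length at most $n$.

(ii) $\rho_n(\mathcal G)$ is nondecreasing in $n$ and in $\mathcal G$.

(iii) $\rho_m(\mathcal G)\le2\sqrt{m/n}\,\rho_n(\mathcal G)$ for $m\le n$.

(iv) $\mathrm{Rad}_n(\ell\circ\mathcal H)\le\rho_n(\mathcal H)$.

The bound is *sublinear* if $\rho_n(\mathcal H)=o(n)$. It is *anytime* if the strategies in (i) can be chosen independently of $n$.

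### 3.2 Examples of regret bounds

The standard bounds have these properties. In binary prediction, the minimax regret itself has them. Below, $\mathrm{Ldim}$ denotes the Littlestone dimension.

**Proposition 5.** *(i) For expert advice, $\sqrt{(n/2)\ln|\mathcal G|}$ is a regret bound, and $\sqrt{n\ln|\mathcal G|}$ is an anytime regret bound.*

*(ii) For binary prediction,*

$$W_n(b)=\mathrm{Rad}_n(\mathcal H,b)=\mathrm{Rad}_n(\ell\circ\mathcal H,b).$$

*The minimax regret for $\mathcal G$ equals $\mathrm{Rad}_n(\mathcal G)$, and these numbers form a regret bound.*

*(iii) (Alon et al. [1].) If $\mathcal G\subseteq\{0,1\}^{\mathcal X}$, then $\mathrm{Rad}_n(\mathcal G)\le C\sqrt{n\,\mathrm{Ldim}(\mathcal G)}$.*

In binary prediction, a sublinear regret bound therefore exists exactly when $\mathcal H$ is online learnable.

### 3.3 Head-start algorithm

The algorithm works in epochs and carries the current standings into each new epoch. Define

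$$b_t(h):=L_t(h)-L_t^*.$$

> **Algorithm 1** (Minimax play with head starts)
>
> **Input:** a schedule $0=t_0<t_1<\cdots$.
>
> For $k=0,1,2,\dots$:
> 1. Compute $b_{t_k}$ and set $n_k:=t_{k+1}-t_k$.
> 2. Choose a strategy that attains $W_{n_k}(b_{t_k})$ to within $2^{-k}$.
> 3. Follow this strategy in rounds $t_k+1,\dots,t_{k+1}$.

Since

$$L^*_{t+m}-L^*_t=\inf_h\{L_{t+m}(h)-L_t(h)+b_t(h)\},$$

the increase in regret during an epoch is exactly that epoch's regret with head starts. Hence, on every outcome sequence,

$$R_T\le2+\sum_{k:\,t_k<T}W_{n_k}(b_{t_k}).\tag{2}$$

The *doubling schedule* is $0,1,2,4,\dots$. Let $\mathcal T_T$ be the set of numbers $1,2,4,\dots$ smaller than $T$. As $W_1(0)\le1$, inequality (2) gives, for this schedule,

$$R_T\le3+\sum_{t\in\mathcal T_T}W_t(b_t).\tag{3}$$

The following lemma bounds each term by the regret for a reduced class.

**Lemma 6.** *Let $\rho$ be a regret bound, let $\inf_hb(h)=0$, and let $s>0$. Define*

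$$\mathcal G(b,n,s):=\{h:b(h)\le\rho_n(\mathcal H)+2s\sqrt n\},\qquad\psi_n(s):=\frac{\sqrt n}{s}e^{-s^2}.$$

*There is a strategy such that, on every sequence of length $m\le n$,*

$$R_m(b)\le\rho_n(\mathcal G(b,n,s))+\psi_n(s).\tag{4}$$

*If $\rho$ is anytime, the first term can be replaced by $\rho_m(\mathcal G(b,n,s))$ for $m\ge1$.*

Letting $s\to\infty$ also shows that $W_n(b)\le\rho_n(\mathcal H)$.

**Remark 7.** Computing $W_n$ may be intractable. The strategy of Lemma 6, however, only runs two copies of the given learner and updates one scalar. Theorems 8 and 10 remain valid if Line 2 uses this strategy, with $s$ minimizing the right side of (4) to within $2^{-k}$. For expert advice, this takes $O(N)$ time per round, apart from the choice of $s$ at the start of an epoch. We make no efficiency claim for infinite classes.

### 3.4 Theoretical analysis of regret

For a sublinear regret bound and $\gamma\in(0,1]$, define

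$$v_T(\gamma):=\sup_{\mu\in\mathcal D}\rho_T(\mathcal H_\mu(\gamma)).$$

Let $t_\gamma$ be the least integer such that $t_\gamma\ge\gamma^{-2}$ and $\rho_t(\mathcal H)\le\gamma t/20$ for all $t\ge t_\gamma$. In every upper bound below, the strategy knows neither $\mathcal D$ nor $\gamma$.

**Theorem 8.** *Let $\rho$ be a sublinear regret bound. Algorithm 1 with the doubling schedule satisfies*

$$\mathbb ER_T\le7v_T(\gamma)+C\gamma t_\gamma$$

*for every constraint $\mathcal D$, every $\mathcal D$-process, every $\gamma\in(0,1]$ and every $T$.*

**Corollary 9.** *(i) In binary prediction, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have finite Littlestone dimension $d\ge1$, and let $d_\gamma:=\sup_{\mu\in\mathcal D}\mathrm{Ldim}(\mathcal H_\mu(\gamma))$. Then*

$$\mathbb ER_T\le C\left(\sqrt{d_\gamma T}+\frac d\gamma\right).$$

*(ii) For expert advice, let $M_\gamma:=\sup_{\mu\in\mathcal D}|\mathcal H_\mu(\gamma)|$. Then*

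$$\mathbb ER_T\le C\left(\sqrt{T\ln M_\gamma}+\frac{\ln N}\gamma\right).$$

For an example of (i), let $\mathcal H$ consist of the indicators of linear subspaces of $\mathbb R^d$. Fix an unknown subspace $E$ of codimension $d_0<d$. In each round, with probability $2/3$, the example is a uniformly random unit vector of $E$ with label $1$. Otherwise it is chosen by the adversary. A subspace that does not contain $E$ is suboptimal by at least $1/3$, and the subspaces containing $E$ have Littlestone dimension $d_0$. The regret is thus $O(\sqrt{d_0T}+d)$.

By (1), part (ii) contains Theorem 1, and it can be strictly stronger. Let expert $i$ incur the loss $(i/N-y)^2$, where $y\in[0,1]$ has an arbitrary law. Every expert is effective, but $M_\gamma=2$ for $\gamma=N^{-2}$. The leading term improves from $\sqrt{T\ln N}$ to $\sqrt T$.

Longer epochs remove the factor $7$.

**Theorem 10.** *(i) Let $\rho$ be a sublinear regret bound, and put $q_T:=\rho_T(\mathcal H)+\sqrt T$. For each horizon $T$, there is a schedule for which Algorithm 1 has the following property. For every $\gamma\in(0,1]$, if $T$ exceeds a threshold depending only on $\gamma$ and $(\rho_n(\mathcal H))_n$, then*

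$$\mathbb ER_T\le\Big(1+20\,(q_T/T)^{1/4}\Big)v_T(\gamma)+C\gamma t_\gamma$$

*for every constraint $\mathcal D$ and every $\mathcal D$-process.*

*(ii) Let $\rho_n(\mathcal G)=c(\mathcal G)\sqrt n$ be an anytime regret bound. One horizon-free strategy satisfies*

$$\mathbb ER_T\le\Big(1+\frac2{\sqrt{\ln T}}\Big)v_T(\gamma)+C'$$

*for every $\mathcal D$, every $\mathcal D$-process, every $\gamma\in(0,1]$ and every $T\ge2$. The constant $C'$ depends only on $c(\mathcal H)$ and $\gamma$.*

For expert advice, part (i) gives the leading term $\sqrt{(T/2)\ln M_\gamma}$. This is the minimax regret for $M_\gamma$ experts in the limit of many rounds and many experts [5].

The bounds above use a single level $\gamma$. When suboptimality varies continuously over the class, the next bound can be sharper. It involves no global complexity term.

**Theorem 11.** *In binary prediction with any class $\mathcal H$, Algorithm 1 with the doubling schedule satisfies, for every $\mathcal D$, every $\mathcal D$-process and every $T$,*

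$$\mathbb ER_T\le3+5\sum_{t\in\mathcal T_T}\mathrm{Rad}_t\big(\mathcal H,\ t\Delta_{\mathcal D}/4\big).$$

For example, let $h_w(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the Euclidean unit ball. Suppose that $\Delta_{\mathcal D}(h_w)=(1-\langle w,e\rangle)/4$ for a unit vector $e$, so that $\Delta_0=0$. By Jensen's inequality, each term of the sum is at most $\sqrt{t/4+t^2/256}-t/16\le2$. The regret is $O(\ln T)$, the rate known for curved domains [10].

## 4 Lower Bounds

Consider binary prediction. Call $\mu$ *well specified* if $\inf_{h\in\mathcal H}\mu\ell(h)=\inf_{a\in\mathcal A}\mu\ell(a)$. For $\varepsilon\in(0,1)$, define the constraint

$$\mathcal D_{\mu,\varepsilon}:=\{\varepsilon\mu+(1-\varepsilon)\nu:\ \text{under }\nu\text{, the label is uniform and independent of }x\}.$$

Every member of this set has the suboptimality function $\varepsilon\Delta_\mu$.

**Theorem 12.** *(i) Let $\mathcal H$ be any class, let $\mu$ be well specified, and put $\mathcal D=\mathcal D_{\mu,\varepsilon}$. Every strategy, even one that knows $\mathcal D$, satisfies*

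$$\sup_{\mathcal D\text{-processes}}\mathbb ER_T\ge(1-\varepsilon)\,\mathrm{Rad}_T\Big(\mathcal H,\frac{T\Delta_{\mathcal D}}{1-\varepsilon}\Big).$$

*If $\mathcal H_0$ is nonempty, the right side is at least $(1-\varepsilon)\mathrm{Rad}_T(\mathcal H_0)$.*

*(ii) Let $d\ge8$ be an integer, $\gamma\in(0,1/2]$, and $T\ge d/\gamma^2$. There is a class of Littlestone dimension at most $d$ on which every strategy has $\mathbb ER_T\ge d/(128\gamma)$ for some i.i.d. process with $d_\gamma=0$.*

Part (i) shows that the constant in Theorem 10(i) is optimal. Take any Littlestone class and any finite labeled sample that it can fit. Let $\mathcal G$ be the set of consistent hypotheses, and let $\mu$ be uniform on the sample. For $\mathcal D_{\mu,\varepsilon}$ and small $\gamma$, the upper bound is $(1+o(1))\mathrm{Rad}_T(\mathcal G)+O(1)$. The lower bound is $(1-\varepsilon)\mathrm{Rad}_T(\mathcal G)$, and $\varepsilon$ is arbitrary.

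With $\varepsilon=1/2$, part (i) gives $\frac12\mathrm{Rad}_T(\mathcal H,2T\Delta_{\mathcal D})$. Theorem 11 therefore has the optimal order for these constraints whenever there is an $\alpha>0$ with $\mathrm{Rad}_t(\mathcal H,\lambda t\Delta_{\mathcal D})=\Theta(t^\alpha)$ for both $\lambda=1/4$ and $\lambda=2$.

An unconstrained adversary forces regret $\Omega(\sqrt{d_0T})$ on a class of dimension $d_0\le T$ [3]. Together with part (ii), this determines the minimax rate in the range of parameters stated there. Over classes of dimension at most $d$ and unknown constraints with $d_\gamma\le d_0\le d$, the rate is

$$\Theta\big(\sqrt{d_0T}+d/\gamma\big).$$

These statements concern adaptation to the suboptimality of hypotheses. A particular constraint may also restrict the adversary in other ways, such as by limiting variances, and our bounds do not exploit this.

## A Proofs

### A.1 Proof of Proposition 5

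We begin with a version of the classical backward-induction argument [7, 15].

**Lemma 13.** *Let $\mathcal F$ and $b$ be as in Definition 3, and fix $n$. There is a rule choosing $\alpha_j\in[0,1]$ from $(u_1,\sigma_1,\dots,u_{j-1},\sigma_{j-1},u_j)$ such that, for all sequences of points and signs and all $m\le n$,*

$$\sup_h\Big\{\sum_{j\le m}\sigma_jf_h(u_j)-b(h)\Big\}\le\mathrm{Rad}_n(\mathcal F,b)+\sum_{j\le m}\sigma_j\alpha_j.$$

*Proof.* For a bounded function $S$ of $h$, put $\Phi_k(S):=\mathrm{Rad}_k(\mathcal F,-S)$. Then $\Phi_k$ is monotone, commutes with adding constants, and satisfies $\Phi_k(S)\ge\sup_hS(h)$ by Jensen's inequality. Write $f(u)$ for the function $h\mapsto f_h(u)$. Splitting a tree at its root gives

$$\Phi_k(S)=\sup_{u\in\mathcal U}\tfrac12\big[\Phi_{k-1}(S+f(u))+\Phi_{k-1}(S-f(u))\big].$$

Let $S_j:=-b+\sum_{i\le j}\sigma_if(u_i)$ and $\phi_j^\pm:=\Phi_{n-j}(S_{j-1}\pm f(u_j))$. Choose $\alpha_j:=(\phi_j^+-\phi_j^-)/2$, which lies in $[0,1]$ because $0\le f\le1$. For either value of $\sigma_j$,

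$$\Phi_{n-j}(S_j)-\sigma_j\alpha_j=\tfrac12(\phi_j^++\phi_j^-)\le\Phi_{n-j+1}(S_{j-1}).$$

Summing over $j\le m$ proves the claim. ∎

*Proof of Proposition 5.* (i) Exponential weights on $\mathcal G$ attains the first bound with a fixed learning rate [5, Theorem 2.2], and the second with a decreasing rate [6]. Conditions (ii) and (iii) of Definition 4 are immediate. For condition (iv), each sum $\sum_j\sigma_j(f_h(u_j(\sigma))-1/2)$ is sub-Gaussian with variance proxy $n/4$. The expected maximum of $N$ such sums is at most $\sqrt{(n/2)\ln N}$.

(ii) With $\sigma=2y-1$, we have $|a-y|=y-\sigma a$. Thus

$$R_m(b)=\sup_h\Big\{\sum_{j\le m}\sigma_jh(x_j)-b(h)\Big\}-\sum_{j\le m}\sigma_ja_j(x_j).$$

Lemma 13 gives $W_n(b)\le\mathrm{Rad}_n(\mathcal H,b)$. For the reverse inequality, follow a tree with uniformly random labels, so that the last sum has mean zero. The same argument applies to every subclass $\mathcal G$.

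Next, $\ell(h,(x,y))=y+(1-2y)h(x)$. On a tree of labeled examples, $\sum_j\sigma_jy_j(\sigma)$ has mean zero. The signs $\sigma_j':=\sigma_j(1-2y_j(\sigma))$ are independent and uniform, and $\sigma'_1,\dots,\sigma'_j$ determine $\sigma_1,\dots,\sigma_j$. The points $x_j$ therefore form a tree indexed by $\sigma'$, which proves $\mathrm{Rad}_n(\ell\circ\mathcal H,b)\le\mathrm{Rad}_n(\mathcal H,b)$. Trees with all labels zero give equality.

The quantity $\mathrm{Rad}_n(\mathcal G)$ is monotone in $\mathcal G$. By Jensen's inequality, it is also nonnegative and monotone in $n$. It remains to check condition (iii) of Definition 4.

Let $k:=\lfloor n/m\rfloor\ge n/(2m)$, and divide $km$ signs into $m$ blocks of length $k$. Let $B_i$ be the sum of block $i$. Let $\sigma'_i$ be its sign, or the first sign of the block if $B_i=0$. By symmetry, $\sigma'_i$ is uniform and independent of $|B_i|$. Given a tree $x$ of depth $m$, use the point $x_i(\sigma')$ throughout block $i$. Conditioning on $\sigma'$ and applying Jensen's inequality gives

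$$\mathrm{Rad}_{km}(\mathcal G)\ge\mathbb E|B_1|\cdot\mathrm{Rad}_m(\mathcal G).$$

Khinchine's inequality gives $\mathbb E|B_1|\ge\sqrt{k/2}\ge\frac12\sqrt{n/m}$, as required.

(iii) Alon et al. [1] bound the minimax regret of a binary class by $C\sqrt{n\,\mathrm{Ldim}(\mathcal G)}$. Apply (ii). ∎

### A.2 Proof of Lemma 6

Write $\mathcal G=\mathcal G(b,n,s)$, which is nonempty. Run the strategies of Definition 4(i) for $\mathcal G$ and for $\mathcal H$. Let $P_m$ and $Q_m$ be their respective cumulative losses. We combine them by the method of [8, 19] so that

$$\sum_{j\le m}\ell(a_j,z_j)\le\min\{P_m,\ Q_m+2s\sqrt n\}+\psi_n(s)\qquad(m\le n).\tag{5}$$

If $s>\sqrt n/2$, then $2s\sqrt n>n$, and following the first strategy suffices.

Otherwise, put $\eta:=s/\sqrt n\le1/2$. Let $\delta_j\in[-1,1]$ be the loss of the first strategy minus that of the second in round $j$. Define

$$r_0:=e^{-s^2},\qquad r_j:=r_{j-1}(1+\eta\delta_j),\qquad w_j:=\frac{r_{j-1}}{1+r_{j-1}}.$$

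Play the convex combination that gives weight $w_j$ to the second strategy. By convexity, the cumulative loss is at most $P_m-\sum_{j\le m}w_j\delta_j$.

We have $(1+r_j)/(1+r_{j-1})=1+\eta w_j\delta_j$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we obtain

$$\eta\sum_{j\le m}w_j\delta_j\ge\ln(1+r_m)-r_0\ge\max\{0,\ \eta(P_m-Q_m)-2s^2\}-e^{-s^2}.$$

Dividing by $\eta$ proves (5).

If $h\in\mathcal G$, then $P_m\le L_m(h)+\rho_n(\mathcal G)$ and $b(h)\ge0$. If $h\notin\mathcal G$, then

$$Q_m+2s\sqrt n\le L_m(h)+\rho_n(\mathcal H)+2s\sqrt n<L_m(h)+b(h).$$

These two cases and (5) give (4). For an anytime bound, the first case holds with $\rho_m(\mathcal G)$. ∎

### A.3 Proofs of Theorem 8 and Corollary 9

Fix a $\mathcal D$-process, and define

$$\bar\mu_t:=\frac1t\sum_{j\le t}\mu_j,\qquad\xi_t(h):=L_t(h)-t\,\bar\mu_t\ell(h).$$

By convexity, $\bar\mu_t\in\mathcal D$. The next lemma uses the method of [16].

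**Lemma 14.** *Let $b$ be bounded and deterministic. For either choice of sign, define*

$$Y:=\sup_h\{\pm\xi_t(h)-2b(h)\}-2\,\mathrm{Rad}_t(\ell\circ\mathcal H,b).$$

*Then $\mathbb EY\le0$, and $\Pr(Y>x)\le e^{-x^2/(2t)}$ for all $x>0$.*

*Proof.* We treat the plus sign. The other case follows by exchanging the two samples below.

Alongside $Z_j$, draw a conditionally independent $Z_j'\sim\mu_j$ and an independent uniform sign $\sigma_j$. Neither affects the original process. Put $(U_j,V_j):=(Z_j,Z_j')$ if $\sigma_j=1$, and $(U_j,V_j):=(Z_j',Z_j)$ otherwise. By exchangeability, $\sigma_j$ is uniform given the past and $(U_j,V_j)$. Moreover,

$$\ell(h,Z_j)-\ell(h,Z_j')=\sigma_j\ell(h,U_j)-\sigma_j\ell(h,V_j).$$

Apply Lemma 13 to the sequences $(U_j,\sigma_j)_j$ and $(V_j,-\sigma_j)_j$, obtaining numbers $\alpha_j$ and $\alpha_j'$. Adding the two inequalities gives

$$\sup_h\Big\{\sum_{j\le t}\big(\ell(h,Z_j)-\ell(h,Z_j')\big)-2b(h)\Big\}-2\,\mathrm{Rad}_t(\ell\circ\mathcal H,b)\le\sum_{j\le t}\sigma_j(\alpha_j-\alpha_j').$$

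The right side is a martingale with increments in $[-1,1]$. The conditional expectation of the left side given $Z_1,\dots,Z_t$ is at least $Y$. Jensen's inequality and Hoeffding's lemma thus give $\mathbb Ee^{\lambda Y}\le e^{\lambda^2t/2}$ for all $\lambda>0$. Both claims follow. ∎

**Lemma 15.** *Suppose that $\rho_n(\mathcal H)+4\rho_t(\mathcal H)+2s\sqrt n\le\gamma t/2$. With probability at least $1-2e^{-\gamma^2t/128}$,*

$$\mathcal G(b_t,n,s)\subseteq\mathcal H_{\bar\mu_t}(\gamma).$$

*Consequently, for $1\le m\le n$,*

$$\mathbb E\rho_m(\mathcal G(b_t,n,s))\le v_m(\gamma)+2\rho_n(\mathcal H)e^{-\gamma^2t/128}.\tag{6}$$

*Proof.* By Lemma 14 with $b=0$ and Definition 4(iv), we have $\sup_h|\xi_t(h)|\le2\rho_t(\mathcal H)+\gamma t/8$ with the stated probability. On this event, every $h\in\mathcal G(b_t,n,s)$ satisfies

$$t\Delta_{\bar\mu_t}(h)\le b_t(h)+2\sup_g|\xi_t(g)|\le\frac{\gamma t}2+\frac{\gamma t}4<\gamma t.$$

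Inequality (6) follows from monotonicity and $\bar\mu_t\in\mathcal D$. ∎

*Proof of Theorem 8.* We bound the sum in (3). Definition 4(iii) and the inequality $2/(1-2^{-1/2})<7$ give

$$\sum_{t\in\mathcal T_T}v_t(\gamma)\le7v_T(\gamma),\qquad\sum_{t\in\mathcal T_{t_\gamma}}\rho_t(\mathcal H)\le7\rho_{t_\gamma}(\mathcal H)\le\gamma t_\gamma.$$

The second inequality handles the epochs with $t<t_\gamma$, because $W_t(b_t)\le\rho_t(\mathcal H)$.

For $t\ge t_\gamma$, take $n=t$ and $s=\gamma\sqrt t/8$. Then $5\rho_t(\mathcal H)\le\gamma t/4$ and $2s\sqrt t=\gamma t/4$, so Lemma 15 applies. With Lemma 6, it yields

$$\mathbb EW_t(b_t)\le v_t(\gamma)+\frac1\gamma\Big(8e^{-\gamma^2t/64}+\frac{\gamma^2t}{10}e^{-\gamma^2t/128}\Big).$$

The number $\gamma^2t$ is at least $1$ and doubles from each epoch to the next. The last terms therefore sum to at most $C/\gamma$. Since $1\le1/\gamma\le\gamma t_\gamma$, the theorem follows. ∎

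*Proof of Corollary 9.* Use the regret bounds of Proposition 5. They give $t_\gamma\le Cd/\gamma^2$ in (i) and $t_\gamma\le C(\ln N)/\gamma^2$ in (ii). ∎

### A.4 Proof of Theorem 10

(i) Let $\tau$ be the least power of two that is at least $\sqrt{Tq_T}$. Since $\sqrt T\le q_T=o(T)$, we have

$$\tau\ge T^{3/4},\qquad\rho_T(\mathcal H)=o(\tau),\qquad\tau/T\le2\sqrt{q_T/T}\to0.$$

Use the schedule $0,1,2,4,\dots,\tau,T$ if $\tau<T$, and the doubling schedule otherwise. For large $T$, the first case applies.

By Theorem 8 and Definition 4(iii),

$$\mathbb ER_\tau\le14\sqrt{\tau/T}\,v_T(\gamma)+C\gamma t_\gamma\le20\,(q_T/T)^{1/4}v_T(\gamma)+C\gamma t_\gamma.$$

For the final epoch, take $n=T-\tau$ and $s=\gamma\tau/(8\sqrt n)\ge\gamma T^{1/4}/8$. Once $5\rho_T(\mathcal H)\le\gamma\tau/4$, Lemmas 6 and 15 give

$$\mathbb EW_n(b_\tau)\le v_T(\gamma)+\psi_n(s)+2\rho_T(\mathcal H)e^{-\gamma^2\tau/128}.$$

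The last two terms tend to zero at a rate that does not depend on $\mathcal D$. Adding the two bounds proves (i).

(ii) For $\theta\in[0,1)$, define the schedule $t_0=0$ and $t_k=\lfloor e^{(k+\theta)^2}\rfloor$ for $k\ge1$. In epoch $k$, follow the strategy of Lemma 6 with $b=b_{t_k}$, $n=t_{k+1}$ and $s=n^{1/4}$. Denote the resulting regret by $R_T^\theta$.

We have $t_{k+1}=t_k^{1+o(1)}$, uniformly in $\theta$. The hypothesis of Lemma 15 therefore holds for all $k\ge k_0$, where $k_0$ depends only on $c(\mathcal H)$ and $\gamma$. The earlier epochs have bounded total length. The sums

$$\sum_kt_{k+1}^{1/4}e^{-\sqrt{t_{k+1}}}\qquad\text{and}\qquad\sum_k2c(\mathcal H)\sqrt{t_{k+1}}\,e^{-\gamma^2t_k/128}$$

are also bounded uniformly in $\theta$.

Put $c_*:=\sup_{\mu\in\mathcal D}c(\mathcal H_\mu(\gamma))$, so that $v_m(\gamma)=c_*\sqrt m$. The epoch ending at $t_k$ has at most $t_k$ rounds, and the current epoch has run for at most $T$ rounds. The anytime form of Lemma 6 and inequality (6) give

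$$\mathbb ER_T^\theta\le c_*\Big(\sqrt T+\sum_{k\ge1:\,t_k<T}\sqrt{t_k}\Big)+C'.$$

Now play the average of these strategies' actions over $\theta\in[0,1)$. In a given round, the action depends on $\theta$ only through the endpoints of the current epoch, so this is a finite convex combination. By convexity, $R_T\le\int_0^1R_T^\theta\,d\theta$.

Let $\beta:=\sqrt{\ln T}$. Since $t_k<T$ implies $k+\theta<\beta$,

$$\int_0^1\sum_{k\ge1:\,t_k<T}\sqrt{t_k}\,d\theta\le\int_0^\beta e^{x^2/2}dx\le\int_0^\beta e^{\beta x/2}dx\le\frac{2\sqrt T}{\sqrt{\ln T}}.$$

This proves (ii). ∎

### A.5 Proof of Theorem 11

Fix $t\in\mathcal T_T$, write $\Delta=\Delta_{\mathcal D}$, and define

$$A^\pm:=\sup_h\{\pm\xi_t(h)-t\Delta(h)/2\}.$$

Lemma 14 and Proposition 5(ii) give $\mathbb EA^\pm\le2\,\mathrm{Rad}_t(\mathcal H,t\Delta/4)$.

Since $\Delta\le\Delta_{\bar\mu_t}$, all $h,g\in\mathcal H$ satisfy

$$\begin{aligned}b_t(h)\ge L_t(h)-L_t(g)&=t\Delta_{\bar\mu_t}(h)-t\Delta_{\bar\mu_t}(g)+\xi_t(h)-\xi_t(g)\\&\ge\tfrac12t\Delta(h)-\tfrac32t\Delta_{\bar\mu_t}(g)-A^--A^+.\end{aligned}$$

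Letting $\Delta_{\bar\mu_t}(g)$ tend to zero shows that $b_t\ge t\Delta/2-A^--A^+$. As $\Delta\ge0$, it follows that

$$W_t(b_t)=\mathrm{Rad}_t(\mathcal H,b_t)\le\mathrm{Rad}_t(\mathcal H,t\Delta/4)+A^-+A^+.$$

Take expectations and apply (3). ∎

### A.6 Proof of Theorem 12

(i) Fix a tree $x$ of depth $T$, and draw independent uniform signs $\sigma_1,\dots,\sigma_T$. In round $t$, independently with probability $\varepsilon$, draw $Z_t$ from $\mu$. Otherwise, set $Z_t:=(x_t(\sigma),(1+\sigma_t)/2)$. The sign $\sigma_t$ is independent of $(x_t(\sigma),Z_1,\dots,Z_{t-1})$, so this is a $\mathcal D$-process.

Because $\mu$ is well specified, the learner's expected cumulative loss is at least

$$\varepsilon T\inf_h\mu\ell(h)+(1-\varepsilon)T/2.$$

For each hypothesis,

$$\mathbb E[L_T(h)\mid\sigma]=\varepsilon T\mu\ell(h)+(1-\varepsilon)\sum_{t\le T}\Big(\frac{1+\sigma_t}2-\sigma_th(x_t(\sigma))\Big).$$

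Using $\mathbb EL_T^*\le\mathbb E\inf_h\mathbb E[L_T(h)\mid\sigma]$, we obtain

$$\mathbb ER_T\ge\mathbb E\sup_h\Big\{(1-\varepsilon)\sum_{t\le T}\sigma_th(x_t(\sigma))-\varepsilon T\Delta_\mu(h)\Big\}.$$

Take the supremum over trees and recall that $\Delta_{\mathcal D}=\varepsilon\Delta_\mu$. Restricting $h$ to $\mathcal H_0$ gives the second claim.

(ii) Let $N=2^d$, $\mathcal X=\{0,1\}^N$, and $h_i(x)=x_i$ for $i\le N$. This class has Littlestone dimension at most $\log_2N=d$. Under $\mu^{(i)}$, let $x$ be uniform and let $y=x_i$ with probability $1/2+\gamma$. Every other hypothesis then has suboptimality exactly $\gamma$, so $d_\gamma=0$ for $\mathcal D=\{\mu^{(i)}\}$.

For an action $a$, put $\kappa_i(a):=\mathbb E_x[(2a(x)-1)(2x_i-1)]$. A direct calculation gives

$$\mu^{(i)}\ell(a)-\mu^{(i)}\ell(h_i)=\gamma(1-\kappa_i(a))\ge0.\tag{7}$$

Bessel's inequality gives $\sum_i\kappa_i(a)^2\le1$, so at most four indices satisfy $\kappa_i(a)\ge1/2$.

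Fix a round $t$ with $t-1\le d/(32\gamma^2)$, and let $E_i:=\{\kappa_i(a_t)\ge1/2\}$. Let $\mathbb P_i$ be the law of the first $t-1$ examples under $\mu^{(i)}$. Let $\mathbb P_0$ be their law when the labels are uniform and independent of the points. Then

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le4\gamma^2(t-1)\le\frac d8,\qquad\frac1N\sum_i\mathbb P_0(E_i)\le\frac4N.$$

Fano's inequality yields, for $d\ge8$,

$$\frac1N\sum_i\mathbb P_i(E_i)\le\frac{d/8+\ln2}{\ln(N/4)}\le\frac12.$$

By (7), the expected excess loss in this round, averaged over $i$, is at least $\gamma/4$. There are at least $d/(32\gamma^2)$ such rounds, and all other rounds contribute nonnegatively. Since the regret is at least the cumulative excess loss over $h_i$, some $i$ gives $\mathbb ER_T\ge d/(128\gamma)$. ∎
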